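# The Limits of Adaptation in Sybilproof Wagering Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a wagering mechanism can raise its stakes when the forecasts it receives turn out to be close together. Suppose that all forecasts of a binary event lie in a window of width $\epsilon$ whose position is uniformly random. Weighted-score mechanisms then move an $O(\epsilon)$ fraction of the pot on average. We prove that every budget-balanced, anonymous, truthful and sybilproof mechanism that is continuous at unanimous reports moves on average at most an $\epsilon^{1-o(1)}$ fraction. The bound is uniform in the number of players, their wagers, and the arrangement of their forecasts in the window. Normality is not assumed. A constant fraction becomes possible if any one of sybilproofness, continuity and exact budget balance is dropped. When continuity is replaced by group strategyproofness, no player loses on average more than a fraction $\epsilon/(1-\epsilon)$ of her wager. For $\epsilon\le 1/2$, weighted-score mechanisms show that this constant is exact.

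**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Wagering mechanisms, sybilproofness, scoring rules, posted prices

## 1. INTRODUCTION

Suppose that a hundred forecasters bet on an event, and that all their probabilities fall between 0.61 and 0.63. A score function chosen in advance, with no knowledge of this window, barely distinguishes them, and almost every wager is handed back. The reports themselves show where the window is. We would like a mechanism that uses them to put the money at stake where the disagreement lies.

Lambert et al. [6, 7] introduced the weighted-score mechanisms. They proved that no other smooth mechanism is budget-balanced, anonymous, truthful, sybilproof and *normal*, where normality means that a change of report which benefits one player in expectation benefits nobody else. They also noticed the difficulty above. In Section 6.1 of [6] they proposed *adaptive* weighted-score mechanisms, in which some players' reports choose the score function for the others. This variant gives up both normality and sybilproofness. Their uniqueness theorem explains why one of the two must go, but it leaves open whether giving up normality would suffice. Can a sybilproof mechanism adapt?

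Later work approached low stakes from other directions. Freeman, Pennock and Vaughan [4] showed that exact Pareto optimality is incompatible with weak truthfulness, individual rationality and weak budget balance. Chen, Liu and Wang [2] raised realized stakes with lotteries that leave the expected weighted-score payouts unchanged. Neither result bounds the stakes that are possible when many different forecasts cluster.

The closest results come from the theory of trade. Between two agents, truthfulness, voluntary participation and exact budget balance force trade at prices posted in advance [5, 3]. This settles our question when only two distinct reports are made. With more agents, one agent's report can set the price for others [12]. The fixed-price characterizations for many agents [1, 12] therefore assume non-bossiness, which excludes exactly this kind of influence. Pan et al. [10] obtain rigidity from a sybil axiom, but for selling a good, with no budget balance.

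We show that, under a weak continuity condition, a sybilproof mechanism cannot adapt. Section 2 defines the properties and our measure of stakes. Section 3 shows that adaptation is easy if sybilproofness, continuity or exact budget balance is relaxed. Section 4 derives basic inequalities, and Section 5 proves the main theorem for binary events. If the forecasts lie in a uniformly placed window of width $\epsilon$, a budget-balanced, anonymous, truthful and sybilproof mechanism that is continuous at unanimity moves on average at most a fraction
$$\epsilon\cdot\exp\!\big(O((\ln\ln(1/\epsilon))^2)\big)$$
of the pot. Section 6 extends this to expectations. Under group strategyproofness, it also gives an exact bound for binary events and a bound for any finite number of outcomes.

## 2. PRELIMINARIES

### 2.1 Model

Until Section 6 the outcome is $\omega\in\{0,1\}$. Each of finitely many players reports a probability $r_i\in(0,1)$ that $\omega=1$ and wagers $m_i>0$. A player with a zero wager is treated as absent. The *pot* is $M=\sum_i m_i$. A *wagering mechanism* specifies payouts $\Pi_i(\mathbf r,\mathbf m,\omega)\ge0$, which we assume to be Borel functions of $\mathbf r$. Players are risk neutral and their wagers are fixed in advance.

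The weighted-score mechanism [6] for a strictly proper score $s$ with values in $[0,1]$ pays
$$\Pi_i=m_i\Big(1+s(r_i,\omega)-\frac1M\sum_j m_j s(r_j,\omega)\Big).$$

### 2.2 Mechanism Properties

The first four properties come from [6], except that we do not require truthfulness to be strict.

**BUDGET-BALANCE** The payouts always sum to $M$.

**ANONYMITY** Renaming the players permutes the payouts accordingly.

**TRUTHFULNESS** Whatever the others report, a player maximizes her expected payout by reporting her belief.

**SYBILPROOFNESS** Suppose that players with a common report redistribute their total wager among any number of identities making that report. Then their total payout and the payout of each other player are unchanged, in each outcome.

**CONTINUITY AT UNANIMITY** For fixed wagers, the payouts are continuous in $\mathbf r$ at every profile whose reports are all equal.

The last property is much weaker than the smoothness assumed in [6], and it imposes no rate of convergence.

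These five properties do not force the weighted-score form. Let a *share* be a contract that pays $\omega$. At a price $t$, let the players who report above $t$ buy from those who report below $t$ as many shares as the smaller side has wagered, pro rata on each side. Averaging the payouts over $t\in(0,1)$ gives another mechanism with all five properties.

### 2.3 Measuring the Stakes

*Definition 1.* The *transfer* in outcome $\omega$ is the total amount lost by the players who lose:
$$T(\mathbf r,\omega)=\sum_i\big(m_i-\Pi_i(\mathbf r,\mathbf m,\omega)\big)^+ .$$

We model clustered forecasts by fixing a width $\epsilon$ and *offsets* $\mathbf d\in[0,\epsilon]^n$. The reports are $r_i=\theta+d_i$, with $\theta$ uniform on $(0,1-\epsilon)$, and $E$ denotes expectation over $\theta$. The designer may know $\epsilon$, the wagers and the offsets. Only $\theta$ is unknown.

For example, take the weighted-score mechanism with $s(r,\omega)=1-(r-\omega)^2$ and two equal wagers at the ends of the window. Then $E[T]=\epsilon M/4$.

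Our upper bounds hold for every $\mathbf d$. They therefore also hold for random offsets independent of $\theta$, such as an arbitrarily large sample from the window.

## 3. PEER-PRICED MECHANISMS

We first describe mechanisms that do adapt. They combine two familiar devices: letting a third party set the terms of a bet [6, 12], and keeping a spread between the buying and selling prices [8].

*Definition 2.* Let $h_-\le h_+$. The *peer-priced mechanism* $\Pi^{h_-,h_+}$ considers each ordered triple $(i,j,l)$ of distinct players. If $r_i<r_j+h_-$ and $r_j+h_+<r_l$, then $i$ sells $m_im_jm_l/M^2$ shares at price $r_j+h_-$, and $l$ buys as many at price $r_j+h_+$. Each player receives her wager plus her trading profit.

All trades take place at prices in $(0,1)$. Player $i$ buys at most $m_i$ shares and sells at most $m_i$ shares. Only purchases lose money when $\omega=0$, and only sales when $\omega=1$. Hence the payouts are nonnegative.

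THEOREM 1. *Fix $\eta>0$, and let $E_h$ denote the average over $h\in(0,\eta)$. The following mechanisms are anonymous and truthful.*

1. *$E_h\Pi^{h,h}$, which is also budget-balanced and continuous.*
2. *$\Pi^{0,0}$, which is also budget-balanced and sybilproof.*
3. *$E_h\Pi^{-h,h}$, which is also sybilproof and continuous, and retains between $0$ and $\eta M$ of the pot.*

*In each, $T(\mathbf r,0)+T(\mathbf r,1)\ge M/27$ whenever $n\ge3$ players make equal wagers and their reports are pairwise at least $\eta$ apart.*

PROOF. In each triple, the price setter gains nothing. A trader's report decides only whether she accepts a trade whose terms she cannot affect, and an honest report accepts exactly the profitable trades. This proves truthfulness. Anonymity is clear, and integration over $h$ gives continuity in cases 1 and 3.

In cases 1 and 2 the two prices agree, so the budget balances. In cases 2 and 3 only triples with $r_i<r_j<r_l$ trade. A player's profit per dollar then depends only on her report, the outcome, and the total wager on each report, which gives sybilproofness. At most $M/6$ shares are sold in case 3, each with a spread below $2\eta$.

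For the last claim, the trading triples are exactly those with $r_i<r_j<r_l$. The net number of shares held by the player of rank $k$ is
$$\frac{M}{n^3}\left[\binom{k-1}{2}-\binom{n-k}{2}\right]=\frac{M(n-2)(2k-n-1)}{2n^3}.$$
The net buyers together hold $M(n-2)\lfloor n^2/4\rfloor/(2n^3)\ge M/27$ shares. This equals their profit when $\omega=1$ plus their loss when $\omega=0$, which is at most $T(\mathbf r,1)+T(\mathbf r,0)$. □

With $\eta=\epsilon/(n-1)$ and evenly spaced offsets, each mechanism puts a constant fraction of the pot at stake, however small $\epsilon$ is.

## 4. CONSEQUENCES OF SYBILPROOFNESS

In this section the mechanism is budget-balanced, anonymous, truthful and sybilproof. We fix the wagers of $n\ge2$ players and choose the unit of money so that $M=1$. The expected profit per dollar of player $i$ under belief $p$ is
$$L_i(\mathbf r;p)=\frac{p\,\Pi_i(\mathbf r,\mathbf m,1)+(1-p)\,\Pi_i(\mathbf r,\mathbf m,0)}{m_i}-1 .$$
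This is an affine function of $p$. Its slope $x_i(\mathbf r)$ is the number of shares that $i$ holds per dollar. Note that $|x_i|\le1/m_i$, and that $L_i\ge-1$ for $p\in[0,1]$.

### 4.1 Moving Groups of Players

LEMMA 1. *The following hold.*

*(i) $\sum_i m_iL_i(\mathbf r;\cdot)=0$.*

*(ii) If $r_i=r_j$, then $L_i(\mathbf r;\cdot)=L_j(\mathbf r;\cdot)$.*

*(iii) If a group containing $i$ makes a common report $y$ and the other reports are fixed, then $L_i(\mathbf r;p)$ is maximized at $y=p$.*

*In particular, every $L_i$ vanishes at a unanimous profile.*

PROOF. Part (i) is budget balance. For (ii), fix the outcome, the total wager $w$ on some report, and the players who make other reports. By sybilproofness and anonymity, a player who contributes $a\le w$ receives an amount $\phi(a)$ that does not depend on who holds the rest. Splitting her wager shows that $\phi$ is additive on $[0,w]$. Being nonnegative, it is linear. For (iii), merge the group into one player, and use truthfulness and (ii). □

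From now on profiles are *ordered*, $r_1\le\dots\le r_n$, and $R=r_n-r_1$ is the *range*. Let $\mathbf r^{i\to y}$ be the profile obtained when $i$ moves to $y$ and carries along everyone she passes. Its $l$-th entry is $\min(r_l,y)$ for $l<i$, is $y$ for $l=i$, and is $\max(r_l,y)$ for $l>i$. We abbreviate
$$\mathbf r^{\uparrow i}=\mathbf r^{i\to r_n},\qquad \mathbf r^{\downarrow i}=\mathbf r^{i\to r_1}.$$
We write $\mathbf r\wedge y$ and $\mathbf r\vee y$ for the entrywise minimum and maximum with $y$. These arise when player $n$ moves down and when player $1$ moves up.

The next lemma applies the usual envelope argument [11, 9] along such a move.

LEMMA 2. *Let $\ell_y=L_i(\mathbf r^{i\to y};\cdot)$ and $y<y'$. The affine function $\ell_{y'}-\ell_y$ is nondecreasing, is nonpositive at $y$, and is nonnegative at $y'$. Moreover,*
$$\ell_{y'}(y')-\ell_y(y)=\int_y^{y'}x_i(\mathbf r^{i\to t})\,dt .$$

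PROOF. The entries of $\mathbf r$ cut $[y,y']$ into closed intervals, on each of which a fixed group moves. On one such interval, Lemma 1(iii) gives the two signs, and hence the monotonicity. It also shows that $t\mapsto\ell_t(t)$ is the upper envelope of the lines $\ell_t$, which gives the integral. All the claims are preserved when adjacent intervals are joined. □

Moving an extreme player to the other extreme produces unanimity. Therefore
$$L_n(\mathbf r;r_1)\le0\le L_n(\mathbf r;r_n),\qquad L_1(\mathbf r;r_n)\le0\le L_1(\mathbf r;r_1),\tag{1}$$
and $x_1(\mathbf r)\le0\le x_n(\mathbf r)$.

Let $w_+$ and $w_-$ be the total wagers on the highest and lowest reports of $\mathbf r$. The positions of these two groups have sizes
$$X^+(\mathbf r)=w_+x_n(\mathbf r),\qquad X^-(\mathbf r)=-w_-x_1(\mathbf r),$$
and we put $X=\max(X^+,X^-)$. Finally, let
$$a_i=m_1+\dots+m_i,\qquad b_i=m_i+\dots+m_n .$$
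Lemma 2 gives $x_i(\mathbf r)\le x_n(\mathbf r^{\uparrow i})$. Together with (1), it also gives $L_i(\mathbf r;r_n)\le L_n(\mathbf r^{\uparrow i};r_n)\le R\,x_n(\mathbf r^{\uparrow i})$. The highest report of $\mathbf r^{\uparrow i}$ carries a wager of at least $b_i$. Hence, with the symmetric statements,
$$b_i\,x_i(\mathbf r)\le X^+(\mathbf r^{\uparrow i}),\qquad b_i\,L_i(\mathbf r;r_n)\le R\,X^+(\mathbf r^{\uparrow i}),\tag{2}$$
$$-a_i\,x_i(\mathbf r)\le X^-(\mathbf r^{\downarrow i}),\qquad a_i\,L_i(\mathbf r;r_1)\le R\,X^-(\mathbf r^{\downarrow i}).\tag{3}$$

### 4.2 Profiles with Two Reports

The following is the posted-price theorem of Hagerty and Rogerson [5] and Čopič and Ponsatí [3], in the form that we need. We include a proof for completeness.

LEMMA 3. *Let $S$ be a nonempty proper subset of the players. For $z<c$, let $Z_{z,c}=\sum_{i\in S}m_iL_i$ when $S$ reports $c$ and everyone else reports $z$. There is a measure $\lambda_S$ on $(0,1)$ such that*
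$$Z_{z,c}(p)=\int_z^c(p-t)\,d\lambda_S(t)$$
*whenever neither $z$ nor $c$ is an atom. Its mass is at most $1$, and $\int t\,d\lambda_S\le\sum_{i\in S}m_i$.*

PROOF. Let $Q(z,c)\in[0,1]$ be the slope of $Z_{z,c}$. Apply Lemma 2 to each of the two groups. It shows that $Q$ is nondecreasing in $c$ and nonincreasing in $z$, and that
$$Z_{z,c}(c)=\int_z^cQ(z,y)\,dy,\qquad -Z_{z,c}(z)=\int_z^cQ(y,c)\,dy.$$
Adding these gives
$$(c-z)\,Q(z,c)=\int_z^c\big[Q(z,y)+Q(y,c)\big]\,dy.\tag{4}$$

Apply $\partial_z\partial_c$, in the sense of distributions, on the triangle $0<z<c<1$. The left side becomes $(c-z)Q_{zc}+Q_z-Q_c$, and the right side becomes $Q_z-Q_c$. Thus $Q_{zc}=0$, and $Q(z,c)=f(c)-g(z)$ almost everywhere, for locally bounded $f$ and $g$. Substitution in (4) gives $\int_z^c(f-g)=0$, so $f=g$ almost everywhere.

Since $0\le Q\le1$, we may take $f$ nondecreasing, with total increase at most $1$. The monotonicity of $Q$ extends the identity $Q(z,c)=f(c)-f(z)$ to all pairs of continuity points of $f$. With $\lambda_S=df$, both sides of the claimed formula have the same slope and the same value at $p=c$. The last claim holds because $S$ cannot lose more than its wager when $\omega=0$. □

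## 5. IMPOSSIBILITY OF ADAPTATION

We now assume all five properties. Lemma 3 controls profiles with two distinct reports. The difficulty is to reach arbitrary profiles without losing a constant factor for each further player. We instead split the profile at a pivot player, losing a polynomial factor each time a suitable measure of its size is halved.

### 5.1 Averaging over the Window

Fix $\epsilon$. For $\mathbf d\in[0,\epsilon]^n$ define
$$\bar L_i(\mathbf d;p)=\int_0^{1-\epsilon}L_i(\theta+\mathbf d;\theta+p)\,d\theta .$$
These functions satisfy Lemma 1 on $[0,\epsilon]$, and therefore also Lemma 2 and (1)–(3). Their slopes, and the quantities $X^\pm$ formed from them, are the integrals of the original ones. In Sections 5.1–5.4 we work only with this averaged system and omit the bars. It has two further properties.

**(A)** $X(\mathbf r)\to0$ as $\mathbf r$ tends to a unanimous profile. This follows from continuity at unanimity and bounded convergence.

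**(B)** $X(\mathbf r)\le R$ if $\mathbf r$ has only two distinct entries. Indeed, Lemma 3 gives $X(\mathbf r)=\int_0^{1-\epsilon}\lambda_S([\theta+r_1,\theta+r_n])\,d\theta\le R$.

For $1\le\alpha<\beta\le n$, let $\mathcal D(\alpha,\beta)$ be the set of ordered profiles with $r_1=\dots=r_\alpha$ and $r_\beta=\dots=r_n$. Let $B(\alpha,\beta)$ be the supremum of $X(\mathbf r)/R$ over its non-unanimous members. Enlarging the interval $[\alpha,\beta]$ can only increase $B$, and $B(\alpha,\alpha+1)\le1$ by (B). If $\mathbf r\in\mathcal D(\alpha,\beta)$ and $\alpha<i<\beta$, then $\mathbf r^{\uparrow i}\in\mathcal D(\alpha,i)$ and $\mathbf r^{\downarrow i}\in\mathcal D(i,\beta)$.

We measure the size of an interval of players by
$$k(\alpha,\beta)=\sum_{\alpha<i<\beta}\kappa_i,\qquad \kappa_i=\frac{m_i}{a_i}+\frac{m_i}{b_i}.$$

### 5.2 Adding a Pivot

LEMMA 4. *Let $\alpha<j<\beta$ and $k=k(\alpha,\beta)$, and suppose that $B^*=\max\{B(\alpha,j),B(j,\beta)\}$ is finite. For every $\mathbf r\in\mathcal D(\alpha,\beta)$ and every set $S$ of players,*
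$$\Big|\sum_{i\in S}m_iL_i(\mathbf r;r_j)\Big|\le(k+2)B^*R^2 .$$

PROOF. Put $p=r_j$. For $i\le j$ let $\mathbf q=\mathbf r^{i\to p}$. Then $q_i=q_j=p$, and Lemma 2 gives $L_i(\mathbf r;p)\le L_i(\mathbf q;p)=L_j(\mathbf q;p)$.

If $i\le\alpha$, we may take $i=1$ by Lemma 1(ii). Then $\mathbf q\in\mathcal D(j,\beta)$ and $q_1=p$. So (3), applied to player $j$, gives $L_j(\mathbf q;p)\le B^*R^2/a_j$.

If $\alpha<i\le j$, then $\mathbf q\in\mathcal D(\alpha,\beta)$ has the same extremes as $\mathbf r$. Consider the affine function $L_i(\mathbf q;\cdot)=L_j(\mathbf q;\cdot)$. At $r_1$ it is at most $B^*R^2/a_j$, by (3) for player $j$. At $r_n$ it is at most $B^*R^2/b_i$, by (2) for player $i$. Its value at $p$ is at most the larger of these. Summing over the players,
$$\sum_{i\le j}m_iL_i(\mathbf r;p)^+\le B^*R^2\Big(1+\sum_{\alpha<i\le j}\frac{m_i}{b_i}\Big).$$

The symmetric bound holds for the players $i\ge j$, with $\sum_{j\le i<\beta}m_i/a_i$ on the right. Thus the positive parts of all the $m_iL_i(\mathbf r;p)$ sum to at most $(k+2)B^*R^2$. By budget balance, so do the negative parts. □

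### 5.3 Adding Continuity

Lemma 4 says nothing about shares traded at the pivot's own report, which is where peer-priced mechanisms trade them. We next show that a large position would survive when the profile is squeezed toward that report. Continuity rules this out.

LEMMA 5. *Every $B(\alpha,\beta)$ is finite. In the notation of Lemma 4,*
$$B(\alpha,\beta)\le64\,(k+2)^3B^* .$$

PROOF. We use induction on $\beta-\alpha$. We may thus assume that $B'=\max\{B(\alpha+1,\beta),B(\alpha,\beta-1)\}$ is finite, and note that $B^*\le B'$. Take $\mathbf r\in\mathcal D(\alpha,\beta)$ with range $R>0$, and set
$$p=r_j,\qquad h=\frac{R}{8(k+2)},\qquad A=\frac{2(k+2)B^*R^2}{h}=16(k+2)^2B^*R .$$

We first claim that every $\mathbf q\in\mathcal D(\alpha,\beta)$ with $q_j=p$ and range at most $R$ satisfies
$$X^+(\mathbf q)\le X^+(\mathbf q\wedge(p+h))+A,\qquad X^-(\mathbf q)\le X^-(\mathbf q\vee(p-h))+A.\tag{5}$$
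By symmetry it suffices to prove the first inequality, and we may assume $q_n>p+h$. Let $\mathbf q'=\mathbf q\wedge(p+h)$. By Lemma 2, $L_n(\mathbf q;\cdot)-L_n(\mathbf q';\cdot)$ is nonpositive at $p+h$. Hence
$$h\,\big(x_n(\mathbf q)-x_n(\mathbf q')\big)\le L_n(\mathbf q';p)-L_n(\mathbf q;p).$$
Let $S$ be the set of players with the highest report in $\mathbf q$. They also have the highest report in $\mathbf q'$. Multiply by their total wager, and apply Lemma 4 to $S$ in both profiles. This gives (5).

Now let $\mathbf u=\mathbf r\wedge(p+h)$ and $\hat{\mathbf r}=\mathbf u\vee(p-h)$. By (5),
$$X^+(\mathbf r)\le X^+(\mathbf u)+A,\qquad X^-(\mathbf u)\le X^-(\hat{\mathbf r})+A .$$
Budget balance and (3) connect these two inequalities:
$$X^+(\mathbf u)=X^-(\mathbf u)-\sum_{i:\,u_1<u_i<u_n}m_ix_i(\mathbf u)\ \le\ X^-(\mathbf u)+\sum_{\alpha<i<\beta}\frac{m_i}{a_i}X^-(\mathbf u^{\downarrow i}).$$
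For $i\ge j$ we have $X^-(\mathbf u^{\downarrow i})\le B^*R\le A$. For $i<j$ the $j$-th entry of $\mathbf u^{\downarrow i}$ is still $p$, so (5) applies to it. The profile $\mathbf u^{\downarrow i}\vee(p-h)$ lies in $\mathcal D(\alpha+1,\beta)$ and has range at most $2h$. Therefore $X^-(\mathbf u^{\downarrow i})\le2hB'+A$.

Altogether $X^+(\mathbf r)\le X(\hat{\mathbf r})+(k+2)A+2khB'$. The symmetric argument bounds $X^-(\mathbf r)$ using the same $\hat{\mathbf r}$. Thus
$$X(\mathbf r)\le X(\hat{\mathbf r})+\Big(16(k+2)^3B^*+\frac{B'}4\Big)R .$$
The profile $\hat{\mathbf r}$ lies in $\mathcal D(\alpha,\beta)$, has $j$-th entry $p$, and has range at most $R/2$. If we repeat the step, the profiles converge to $(p,\dots,p)$. Property (A) then gives
$$B(\alpha,\beta)\le32(k+2)^3B^*+B'/2 .$$
So $B(\alpha,\beta)$ is finite. Since $B'\le B(\alpha,\beta)$, the stated bound follows. □

### 5.4 Stopping the Recursion

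Using Lemma 5 all the way down to two reports would give a bound that grows with $n$. The next lemma lets us stop once the interval is small in the sense of $k$, however many players it contains.

LEMMA 6. *If $k(\alpha,\beta)\le1/8$, then $B(\alpha,\beta)\le2$.*

PROOF. For $\mathbf r\in\mathcal D(\alpha,\beta)$, let $I=\{i:r_1<r_i<r_n\}$ and $k(\mathbf r)=\sum_{i\in I}\kappa_i\le1/8$. Let $\Lambda\ge0$ be the least constant such that
$$X(\mathbf r)\le R\,(1+\Lambda k(\mathbf r))\quad\text{for all }\mathbf r\in\mathcal D(\alpha,\beta).$$
Such a constant exists. Property (B) covers the case $k(\mathbf r)=0$, the positive values of $k(\mathbf r)$ form a finite set, and $B(\alpha,\beta)$ is finite.

Write $z=r_1$ and $c=r_n$, with $z<c$. By Lemma 2,
$$w_+L_n(\mathbf r;c)\le\int_z^cX(\mathbf r\wedge y)\,dy\le\frac{R^2}2+\frac\Lambda2\sum_{i\in I}\kappa_i\big(R^2-(r_i-z)^2\big).$$
The same bound holds for $w_-L_1(\mathbf r;z)$, with $c-r_i$ in place of $r_i-z$. Since $(r_i-z)^2+(c-r_i)^2\ge R^2/2$,
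$$w_+L_n(\mathbf r;c)+w_-L_1(\mathbf r;z)\le R^2\Big(1+\frac34\Lambda k(\mathbf r)\Big).$$
Budget balance at belief $z$ gives
$$R\,X^+(\mathbf r)=w_+L_n(\mathbf r;c)+w_-L_1(\mathbf r;z)+\sum_{i\in I}m_iL_i(\mathbf r;z).$$
By (3), the $i$-th term of the sum is at most $\kappa_iR^2(1+\Lambda/8)$. Hence
$$X^+(\mathbf r)\le R\Big(1+\Big(1+\frac78\Lambda\Big)k(\mathbf r)\Big),$$
and likewise for $X^-$. By minimality $\Lambda\le1+\frac78\Lambda$. So $\Lambda\le8$, and $X(\mathbf r)\le2R$. □

LEMMA 7. *If $k(\alpha,\beta)\le k$, then*
$$B(\alpha,\beta)\le\Phi(k):=2\big(64(k+2)^3\big)^{\lceil\log_2(8k+1)\rceil}.$$

PROOF. If $k(\alpha,\beta)>1/8$, apply Lemma 5 with the least $j$ such that $\sum_{\alpha<i\le j}\kappa_i\ge k(\alpha,\beta)/2$. Both $k(\alpha,j)$ and $k(j,\beta)$ are then at most $k(\alpha,\beta)/2$. After at most $\lceil\log_2(8k+1)\rceil$ such halvings, Lemma 6 applies. □

### 5.5 The Main Theorem

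THEOREM 2. *There is an absolute constant $C$ with the following property. Let a wagering mechanism for a binary event be budget-balanced, anonymous, truthful, sybilproof, and continuous at unanimity. Let $n\ge2$ and $0<\epsilon\le1/8$, and put $N=\min\{n,\ln(1/\epsilon)\}$. Then for all wagers, all offsets $\mathbf d\in[0,\epsilon]^n$ and both outcomes,*
$$E\big[T(\theta+\mathbf d,\omega)\big]\le\epsilon\,M\,N^{C\ln N}.$$
*In particular $E[T]\le\epsilon^{1-o(1)}M$ as $\epsilon\to0$, uniformly over mechanisms, numbers of players, wagers and offsets.*

The example of Section 2.3 shows that the exponent $1$ is optimal. Theorem 1 shows that the conclusion fails without sybilproofness, without continuity, or when the mechanism may retain an arbitrarily small part of the pot.

PROOF. We return to the original, unaveraged functions, with $M=1$ and ordered offsets. By symmetry we take $\omega=1$.

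We first choose a threshold $\rho\in\{0,\epsilon^2\}$ such that, with $H=3N$,
$$\sum_{i:\,a_i\ge\rho}\frac{m_i}{a_i}\le H,\qquad\sum_{l:\,b_l\ge\rho}\frac{m_l}{b_l}\le H.\tag{6}$$
If $N=n$, take $\rho=0$, since each term is at most $1$. Otherwise take $\rho=\epsilon^2$. The first term of the first sum is at most $1$, and each later term is at most $\ln(a_i/a_{i-1})$. The sum is thus at most $1+2\ln(1/\epsilon)\le H$. The second sum is symmetric.

The argument has three steps. The first two remove the lowest and highest reporters, of total wager at most $\rho$ on each side. The third applies Lemma 7.

STEP 1: Let $\mathbf r=\theta+\mathbf d$. By Lemma 2 and (1),
$$-L_i(\mathbf r;1)\le-L_1(\mathbf r^{\downarrow i};1)\le-x_1(\mathbf r^{\downarrow i})\le X^-(\mathbf r^{\downarrow i})/a_i .$$
The players with $a_i<\rho$ lose at most $\rho$ in total. Therefore
$$T(\mathbf r,1)\le\rho+\sum_{i:\,a_i\ge\rho}\frac{m_i}{a_i}X^-(\mathbf r^{\downarrow i}).$$

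STEP 2: Suppose $\theta\ge\epsilon$, and let $\mathbf q=\mathbf r^{\downarrow i}$. Budget balance gives $X^-(\mathbf q)\le\sum_{l>i}m_lx_l(\mathbf q)^+$.

For any ordered profile $\mathbf u$ with $u_1\ge\epsilon$, (1) implies $-1\le L_n(\mathbf u;0)\le-\epsilon\,x_n(\mathbf u)$. Hence $x_l(\mathbf q)\le x_n(\mathbf q^{\uparrow l})\le1/\epsilon$. The players with $b_l<\rho$ thus contribute at most $\rho/\epsilon\le\epsilon$ to the sum. Applying (2) to the others,
$$X^-(\mathbf q)\le\epsilon+\sum_{l>i:\,b_l\ge\rho}\frac{m_l}{b_l}X^+(\mathbf q^{\uparrow l}).$$

STEP 3: The profile $\mathbf q^{\uparrow l}$ equals $\theta+(\mathbf d^{\downarrow i})^{\uparrow l}$. Its offsets do not depend on $\theta$ and lie in $\mathcal D(i,l)$. When $a_i\ge\rho$ and $b_l\ge\rho$, (6) gives $k(i,l)\le2H$. So by Lemma 7,
$$\int_0^{1-\epsilon}X^+(\mathbf q^{\uparrow l})\,d\theta\le\epsilon\,\Phi(2H).$$
Using $T\le1$ for $\theta<\epsilon$, we obtain
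$$(1-\epsilon)\,E[T]\le\epsilon+\rho+H\epsilon+H^2\epsilon\,\Phi(2H).$$
Since $N\ge2$ and $\ln\Phi(6N)=O(\ln^2N)$, the theorem follows. □

The same bound limits what the players expect to earn by taking part.

COROLLARY 1. *Under the hypotheses of Theorem 2, let each player believe her report. The sum of the players' expected profits, averaged over $\theta$, is at most $2\epsilon^2MN^{C\ln N}$.*

PROOF. By budget balance at belief $\theta$,
$$\sum_im_iL_i(\mathbf r;r_i)=\sum_im_ix_i(\mathbf r)\,d_i\le\epsilon\sum_im_ix_i(\mathbf r)^+\le\epsilon\,\big(T(\mathbf r,0)+T(\mathbf r,1)\big).\qquad\square$$

## 6. EXTENSIONS

### 6.1 Other Distribution Properties

Consider a mechanism with the five properties that elicits a vector $\Gamma$ of distribution properties on any outcome space. Let $P_p=(1-p)P_0+pP_1$. Suppose that these beliefs are admissible for $0<p<1$, and that $\Gamma(P_p)$ is continuous in $p$.

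Define a binary mechanism by submitting $\Gamma(P_p)$ for a player who reports $p$. In outcome $e\in\{0,1\}$, pay her the expectation of her original payout under $P_e$. This mechanism inherits all five properties. So Corollary 1 holds for players with beliefs $P_{\theta+d_i}$.

For expectations, the example that motivates adaptation in [6], the bound holds outcome by outcome.

COROLLARY 2. *Consider a mechanism with the five properties that elicits the mean of an arbitrary distribution on $[0,1]$ with mean in $(0,1)$. The bound of Theorem 2 holds for every outcome $\omega\in[0,1]$.*

PROOF. Take the point masses $P_0=\delta_0$ and $P_1=\delta_1$. This covers $\omega\in\{0,1\}$. It now suffices to show that profits are affine in $\omega$, for then $T$ is convex in $\omega$.

Fix $\omega\in(0,1)$ and let $\nu=\delta_\omega-P_\omega$. Let a group make a common report $y$ against fixed other reports. Write $g(y)$ for the integral of its profit per dollar against $\nu$, and $x(y)$ for the integral against $\delta_1-\delta_0$. For $y$ in a compact subinterval of $(0,1)$ and a small fixed $\gamma>0$, both $P_y$ and $P_y+\gamma\nu$ are distributions with mean $y$.

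Add the two truthfulness inequalities for the pair of beliefs $(P_y,P_{y'}+\gamma\nu)$, and do the same for $(P_y+\gamma\nu,P_{y'})$. This gives
$$\gamma\,|g(y')-g(y)|\le(y'-y)\big(x(y')-x(y)\big).$$
Summing over fine partitions shows that $g$ is constant. Any player can reach unanimity by finitely many group moves, first up to $r_n$ and then down to $r_1$. Profits vanish there, so $g=0$. □

Our bounds also apply to a randomized mechanism whose payouts, averaged over its own coin flips, have the five properties. Lotteries such as those of [2] can enlarge the realized transfers, but the averaged payouts still obey Theorem 2 and Corollary 1.

### 6.2 An Exact Bound

Lambert et al. [6] observe that weighted-score mechanisms have a stronger incentive property.

**GROUP STRATEGYPROOFNESS** Whatever the others report, a group with a common belief maximizes its total expected payout when every member reports that belief.

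Given sybilproofness, this says that a player cannot gain by splitting into identities that make *different* reports. It can replace continuity, and it yields a bound for each player.

THEOREM 3. *Let a wagering mechanism for a binary event be budget-balanced, anonymous, sybilproof and group strategyproof, and let $0<\epsilon<1$. For all wagers, all offsets $\mathbf d\in[0,\epsilon]^n$, every player $i$ and both outcomes,*
$$E\Big[\big(m_i-\Pi_i(\theta+\mathbf d,\mathbf m,\omega)\big)^+\Big]\le\frac{\epsilon}{1-\epsilon}\,m_i .$$
*For $\epsilon\le1/2$ the constant cannot be lowered, even for weighted-score mechanisms.*

PROOF. By symmetry take $\omega=0$. Let $\lambda=\lambda_{\{i\}}/m_i$, so that $\int t\,d\lambda\le1$. Let $\mathbf r$ be an ordered profile for which $c=r_n$ is not an atom of $\lambda$, and choose a non-atom $z\in(0,r_1)$.

For $y\in[z,c]$, let $\ell_y=L_i(\mathbf r^{\uparrow i}\wedge y;\cdot)$. Let $\ell^0_y$ be the function $L_i$ when $i$ reports $y$ and all others report $z$. Put $D_y=\ell_y-\ell^0_y$ and $W(y)=D_y(y)$. By Lemma 2, $W$ is Lipschitz, and $W'(y)$ is the slope of $D_y$ almost everywhere.

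Under belief $z$, the players other than $i$ do best by all reporting $z$. By budget balance this is worst for $i$, so
$$0\le D_y(z)=W(y)-(y-z)W'(y),$$
where the inequality holds for every $y$ and the equality almost everywhere. Hence $W(y)/(y-z)$ is nonincreasing on $[r_1,c]$. At $y=r_1$ we have $\ell_y=0$, so $W(r_1)\le0$ by (1). It follows that $D_c(c)\le0\le D_c(z)$, and therefore $D_c(0)\ge0$. By Lemmas 2 and 3,
$$L_i(\mathbf r;0)\ge\ell_c(0)\ge\ell_c^0(0)=-\int_z^ct\,d\lambda(t).$$

Let $z\uparrow r_1$. For almost every $\theta$, the loss per dollar at $\theta+\mathbf d$ is then at most $\int_{[\theta,\theta+\epsilon]}t\,d\lambda$. The integral of this over $\theta$ is at most $\epsilon\int t\,d\lambda\le\epsilon$, which proves the bound.

For tightness, take the strictly proper score
$$s(r,\omega)=(1-\gamma)\,\mathbb 1\{\omega=\mathbb 1_{r>1/2}\}+\gamma\,\big(1-(r-\omega)^2\big).$$
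Give player $i$ offset $\epsilon$ and everyone else offset $0$. The event $\theta<1/2<\theta+\epsilon$ has probability $\epsilon/(1-\epsilon)$. On this event she loses at least $(1-\gamma)(1-m_i/M)m_i$ when $\omega=0$. Let $\gamma$ and $m_i/M$ tend to zero. □

### 6.3 More Outcomes

Under group strategyproofness we can also treat forecasts of $K\ge2$ outcomes that need not lie on a line. The width of the window is replaced by a wager-weighted spread. Reports are now distributions with full support, and $\|\cdot\|$ is the maximum norm.

THEOREM 4. *Let a wagering mechanism for $K$ outcomes be budget-balanced, anonymous, sybilproof and group strategyproof. Let $\theta$ be uniform on the distributions whose entries are all at least $1/(2K)$. Let each offset $d_i\in\mathbb R^K$ have entries summing to zero, with $\|d_i\|\le1/(4K)$. Put $\sigma^2=\sum_im_i\|d_i\|^2/M$. Then for every outcome,*
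$$E\big[T(\theta+\mathbf d,\omega)\big]\le C_K\,\sigma M,$$
*where $C_K$ depends only on $K$.*

PROOF. Take $M=1$ and $\sigma>0$, and let $L_i(\mathbf r;P)$ be the expected profit per dollar under $P$. Let $G_i(P,P')\ge0$ be the expected loss per dollar of player $i$ under $P$ when she reports $P'$ and all others report $P$. As in Theorem 3, $-L_i(\mathbf r;P)\le G_i(P,r_i)$. By budget balance,
$$\sum_im_i|L_i(\mathbf r;P)|\le2\sum_im_iG_i(P,r_i).\tag{7}$$

Fix a vector $e$ with entries summing to zero and $\|e\|\le\sigma$. We claim that
$$E[G_i(\theta+e,\theta+d_i)]=O_K(\|d_i-e\|^2).$$
This is trivial if $d_i=e$. Otherwise consider a chord $(P_t)_{t\in[0,1]}$ of the simplex in the direction $d_i-e$, and suppose that $\theta+e=P_z$ and $\theta+d_i=P_{z+h}$. The endpoint $P_0$ has a zero entry, while all entries of $P_z$ are at least $1/(4K)$. Thus $z\,\|P_1-P_0\|\ge1/(4K)$, which gives $z\ge1/(4K)$ and $h\le4K\|d_i-e\|$.

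Restrict the mechanism to this chord as in Section 6.1, and apply Lemma 3 with $\lambda=\lambda_{\{i\}}/m_i$. For almost every $z$ we get $G_i(P_z,P_{z+h})\le h\,\lambda([z,z+h])$. Also $\lambda([1/(4K),1))\le4K$, because $\int t\,d\lambda\le1$. The integral of $G_i$ over the relevant $z$ is therefore at most $4Kh^2$. Integrating over parallel chords proves the claim.

Since $\sum_im_i\|d_i-e\|^2\le4\sigma^2$, inequality (7) gives
$$E\sum_im_i|L_i(\theta+\mathbf d;\theta+e)|=O_K(\sigma^2).$$
Apply this with $e=0$ and with $e_v=\sigma(\delta_\omega-\delta_v)$ for each outcome $v$. As $L_i$ is affine in the belief,
$$L_i(\mathbf r;\delta_\omega)=L_i(\mathbf r;\theta)+\frac1\sigma\sum_v\theta_v\big[L_i(\mathbf r;\theta+e_v)-L_i(\mathbf r;\theta)\big].$$
Hence $E\sum_im_i|L_i(\theta+\mathbf d;\delta_\omega)|=O_K(\sigma)$. □

## 7. CONCLUSION

The adaptive weighted-score mechanisms of [6] give up sybilproofness, and we have shown that this loss cannot be avoided while keeping budget balance, anonymity, truthfulness and continuity. For binary events and bounded expectations, no mechanism with all five properties improves on the exponent achieved by a fixed quadratic score, however many players reveal the position of the window. Theorem 1 indicates the cheapest way out: a principal who may retain an arbitrarily small part of the pot can keep the other four properties and put a constant fraction of it at stake.

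Two questions remain open. We do not know whether the factor $N^{C\ln N}$ in Theorem 2 can be replaced by a constant, as it can under group strategyproofness. We also do not know whether continuity alone, without group strategyproofness, prevents adaptation when forecasts of three or more outcomes do not lie on a line. In that case a moving player need not pass anyone, and our grouping argument does not apply.
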